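# Layered Packet Erasure Broadcast Channels with Feedback Beyond Two Users: A New Converse and Capacity Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF) and more than two users. With one layer and symmetric users, the outer bound obtained by making the channel physically degraded is known to be the capacity. We prove that this fails with two binary layers: there are channels with three independent and identically distributed users whose sum capacity, over all codes, is strictly below the bound. The converse couples four runs of one code and measures how much their messages reveal about the channel states.

For three exchangeable users and any number of layers over a finite field, we show that $18/19$ of the sum-rate bound is always achievable. This constant is optimal for linear codes. We also find the exact sum capacity of a three-user channel, for square field sizes, on which linear coding over the packet field is strictly suboptimal. Finally, for any number of users, the feedback capacity region of the real scalar fading Gaussian broadcast channel is within $4.1$ bits per user of that of an associated LPE-BC. This assumes independent noises, memoryless fading with a finite logarithmic moment, and global state information at the receivers.

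## I. Introduction

In a wireless downlink, a receiver often overhears packets meant for someone else. Feedback tells the transmitter who heard what, so that a single coded retransmission can serve several users. The LPE-BC of Tse and Yates [2] adds signal strength to this picture: the input is a stack of layers, and each user receives a random number of the top ones.

Li, Tuninetti, Devroye and Seferoglu [1] studied this channel with COF. They gave an outer bound for any number of users and a protocol for two. They asked for an extension to more users and, ultimately, for constant-gap approximations of the fading Gaussian channel with COF. This paper addresses both questions.

### A. Past Work

**Capacity results.** The outer bound of [1] lets the receivers cooperate along a chain, following Ozarow and Leung [8]. For one layer it is tight for three users, and for any number of exchangeable users [3], [4]. Wang and Han [5] characterized two-receiver erasure channels with several inputs through a linear program over knowledge spaces. Geng et al. [6] gave the chain bound for parallel subchannels. Sagduyu et al. [7] showed that the capacity and stability regions coincide for two users and one layer. Without feedback, [2] approximates the fading Gaussian capacity within a constant gap.

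**Related techniques.** Conditionally independent copies of random variables were used by Zhang and Yeung [9] to prove non-Shannon inequalities. Our converse applies such copies to entire runs of a feedback code. Our linear codes build on the knowledge spaces of [5]. The subspaces we track also appear in the three-user linear computation broadcast problem of Yao and Jafar [10]. Linear coding is known to be insufficient in general networks [11], and Sun [12] separates linear from additive codes in a distributed computation problem. Our Gaussian argument combines code lifting in the spirit of [13] with dithered simulation of Gaussian noise [14].

### B. Contributions

1. **The outer bound is not the sum capacity, even for three i.i.d. users** (Theorem 1). This is the main result. It holds for a family of channels with two binary layers and places no restriction on the code.
2. **For three exchangeable users, the sum capacity is at least $18/19$ of the bound** (Theorem 2). This holds for every finite field and every number of layers. Linear codes cannot guarantee more.
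3. **Coding on whole packets can be suboptimal with three users** (Theorem 3). On an explicit channel, splitting each packet in two achieves the sum capacity, whereas linear coding over the packet field does not.
4. **With COF, the LPE-BC approximates the scalar fading Gaussian channel with independent noises** (Theorem 4). The gap per user depends neither on the number of users nor on the fading law.

We do not determine the Shannon capacity of every three-user LPE-BC.

### C. Paper Organization

Section II gives the model. Section III presents the outer and inner bounds, and Section IV treats stability. Section V examines the optimality of linear codes. Section VI treats the Gaussian channel, and Section VII concludes. The longer proofs are in the Appendices.

## II. System Model and Definitions

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. Logarithms are in base 2. For three users, $\{i,j,k\}=[3]$.

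### B. LPE-BC Model

There are $\mathsf K$ users and $\mathsf Q$ layers. In slot $t$ the transmitter sends $(X_{1,t},\dots,X_{\mathsf Q,t})\in\mathcal X^{\mathsf Q}$. The output $Y_{k,t}$ of user $k$ consists of the first $N_{k,t}$ symbols. The states $S_t=(N_{1,t},\dots,N_{\mathsf K,t})$ are i.i.d. over time and known to all receivers. The users are *exchangeable* if the state law is invariant under permutations.

### C. Capacity Region

The messages $W_k$ are independent and uniform. The input in slot $t$ is a function of the messages and of $S^{t-1}$. The capacity region $\mathcal C$ is the closure of the set of rates, in packets per slot, achievable with vanishing error probability. The sum capacity is $C_\Sigma$. Shared randomness does not enlarge $\mathcal C$, since a good realization can be fixed.

If $\mathcal X=\mathbb F$ is a finite field, a code is *linear* when, for every state history, the input is $\mathbb F$-linear in the messages. Linear codes define the region $\mathcal C^{\rm lin}$. If $\mathcal X=\mathbb F^\ell$, we may *split* packets, that is, regard each layer as $\ell$ layers over $\mathbb F$.

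## III. Capacity Region

### A. Outer Bound

By [1, Theorem 1], every point of $\mathcal C$ satisfies

$$\sum_{m}\omega_mR_{\pi(m)}\le\sum_{q}\max_m\ \omega_m\Pr\big[\max(N_{\pi(1)},\dots,N_{\pi(m)})\ge q\big]\tag{1}$$

for all $\omega\ge0$ and all permutations $\pi$.

For three exchangeable users, put $p_{q,m}=\Pr[\max(N_1,\dots,N_m)\ge q]$. The largest sum rate allowed by (1) is

$$B=3\max_{\theta}\ \min_{m\in[3]}\ \sum_q\theta_{q,m}p_{q,m},\qquad \theta_{q,m}\ge0,\quad\sum_m\theta_{q,m}\le1.\tag{2}$$

Indeed, by convexity and symmetry it suffices to consider equal rates. The right side of (1) is the support function of the set of vectors $(\sum_q\theta_{q,m}p_{q,m})_m$.

For one layer, $C_\Sigma=B$ [3], [4]. A second layer changes this.

**Theorem 1 (New converse).** *Let $\mathcal X=\{0,1\}$, $\mathsf K=3$ and $\mathsf Q=2$. Let $N_1,N_2,N_3$ be i.i.d. with*

$$\Pr[N_k=2]=p,\qquad \Pr[N_k\ge1]=s:=\frac{p_2p_3}{p_2+p_3},\qquad p_m:=1-(1-p)^m.$$

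*For all sufficiently small $p>0$,*

$$C_\Sigma<3s\le B.$$

The proof is in Appendix A. Since $s=6p/5+O(p^2)$, the state law is well defined for small $p$.

*Intuition.* To meet the bound, the top layer must carry essentially all the information shared by any two users. One can then join four runs of the code in a cycle, with neighbouring runs indistinguishable to one user, at a small cost in entropy. This cost limits what the messages of the four runs can reveal about the states. However, the pattern in which the four transmitted bits agree often identifies the user who received them. It reveals more than the entropy count allows.

### B. Inner Bound

Fix $\mathsf K=3$ and a finite field $\mathbb F$. A *triple* $U=(U_1,U_2,U_3)$ consists of three subspaces spanning a finite-dimensional space $E$. For user $k$, let $\mathcal L_k$ consist of the six operators

$$L^0=0,\qquad L^c=U_1\cap U_2\cap U_3,\qquad L^i=U_k\cap U_i,\qquad L^j=U_k\cap U_j,$$

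$$L^b=L^i+L^j,\qquad L^\top=U_k\cap(U_i+U_j).$$

A *type* is a triple together with vectors $x_1,\dots,x_{\mathsf Q}\in E$. Given a state, put $G_k=\operatorname{span}(x_1,\dots,x_{N_k})$ and $U_k'=U_k+G_k$. Define

$$r_k^L=\dim\big(U_k\cap(G_k+L(U'))\big)-\dim L(U)\ \ge0,\qquad\rho_k^L=\mathbb E[r_k^L].\tag{3}$$

We abbreviate $r_k^{L^c}$ as $r_k^c$, and similarly for the other operators.

**Lemma 1.** *For three users, $R\in\mathbb R_+^3$ belongs to $\mathcal C^{\rm lin}$ if and only if there is a distribution on types whose averages satisfy*

$$R_k\le\bar\rho_k^L\qquad\text{for all }k\in[3],\ L\in\mathcal L_k.$$

*Types with $\dim E\le11\mathsf Q$ suffice.*

The proof is in Appendix B. It uses the classical decomposition of three subspaces (see [10, Lemma 2]). Every triple is a direct sum of copies of the following eight:

- $I_A$, for $\emptyset\ne A\subseteq[3]$: a line spanned by $e_A$, which lies in $U_k$ exactly when $k\in A$;
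- $M$: a plane with $U_k=\operatorname{span}(u_k)$ and $u_1+u_2+u_3=0$.

We record some consequences of (3). The dimension formula gives

$$r_k^L=\dim L(U')-\dim L(U)+\dim(G_k\cap U_k)-\dim(G_k\cap L(U')).\tag{4}$$

Since $L^i\cap L^j=L^c$, it follows that

$$r_k^b+r_k^c=r_k^i+r_k^j-g_k,\tag{5}$$

where $g_k\ge0$ is the codimension of $(G_k\cap L^i(U'))+(G_k\cap L^j(U'))$ in $G_k\cap L^b(U')$.

Suppose that a subspace $G$ of dimension $d$ is received by a set $T$ of users, and that the others receive nothing. Write $f(V)=\dim(G\cap V)$. For any subspaces $V$ and $V'$,

$$\dim((V+G)\cap V')-\dim(V\cap V')=f(V+V')-f(V).\tag{6}$$

Together with the modular law, this gives

$$\begin{aligned}r_k^0&=1_{\{k\in T\}}\,f(U_k),\\ r_k^i&=1_{\{T\cap\{i,k\}\ne\emptyset\}}\,\big(f(U_i+U_k)-f(U_i)\big),\\ r_k^\top&=1_{\{T\neq\emptyset\}}\,\big(d-f(U_i+U_j)\big).\end{aligned}\tag{7}$$

Now fix a layer of an exchangeable channel and drop its index. Let $\nu_m$ be the probability that its set of receivers equals a given set of size $m$. Then

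$$p_1=\nu_1+2\nu_2+\nu_3,\qquad p_2=2\nu_1+3\nu_2+\nu_3,\qquad p_3=3\nu_1+3\nu_2+\nu_3.$$

**Table I. Contributions of one layer, per user and per packet.**

| Type | Transmitted vector | $\rho^0$ | $\rho^c$ | $\rho^i=\rho^j$ | $\rho^b$ | $\rho^\top$ |
|---|---|---|---|---|---|---|
| 1 | $e_{123}$ | $p_1$ | 0 | 0 | 0 | 0 |
| 2 | $e_{12}+e_{13}+e_{23}$ | 0 | $2p_2-\nu_1$ | $p_2$ | 0 | 0 |
| 3 | $u_1+v_2$ in $M\oplus M$ | 0 | 0 | $p_2$ | $2p_2$ | 0 |
| 4 | $e_1+e_2+e_3$ | 0 | 0 | 0 | 0 | $p_3$ |
| 5 | halves $e_{12}-e_{13}$ and $e_{13}-e_{23}$ | $p_1/2$ | $p_2$ | $p_2/2$ | 0 | 0 |

Here $v_1,v_2,v_3$ are the generators of the second copy of $M$. Type 5 requires a packet split in two.

The columns $\rho^0,\rho^i,\rho^\top$ follow from (7). For the other two, evaluate (3) directly:

- For Type 2, $r_k^c=1$ if $|T|=1$, and $r_k^c=2$ if $|T|\ge2$.
- For Type 3, $r_k^b=1$ if $T=\{i\}$ or $T=\{j\}$, and $r_k^b=2$ for every other nonempty $T$.
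- For Type 5, $r_k^c$ takes the same values as $r_k^b$ in Type 3, measured in half packets.

The remaining zeros follow from (5) and the definition of $g_k$. Only their nonnegativity is used below. Contributions add when different layers use different direct summands.

**Theorem 2 (Sum capacity within a factor $18/19$).** *For three exchangeable users, any number of layers and any finite field, linear codes achieve the rate $6B/19$ for each user. Hence*

$$\tfrac{18}{19}B\le C_\Sigma\le B.$$

*If the state is a uniformly random permutation of $(7,2,2)$, linear codes cannot exceed the sum rate $\frac{18}{19}B$, whatever the field and however finely packets are split.*

*Proof.* Put $R=B/3$. Choose $\theta$ in (2) so that $\sum_q\theta_{q,m}p_{q,m}=R$ for each $m$. On layer $q$, use Types 1, 2, 3 and 4 with respective probabilities

$$\frac{18\theta_{q,1}}{19},\qquad\frac{\theta_{q,1}+10\theta_{q,2}+\theta_{q,3}}{19},\qquad\frac{9\theta_{q,2}}{19},\qquad\frac{18\theta_{q,3}}{19},$$

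and send zero otherwise. By Table I, $\bar\rho^0,\bar\rho^b,\bar\rho^\top\ge18R/19$ and $\bar\rho^i\ge R$. On every layer,

$$2p_2-\nu_1=3\nu_1+6\nu_2+2\nu_3\ge\max\big(2p_1,\tfrac32p_2,p_3\big).$$

Thus $\bar\rho^c\ge(2+15+1)R/19$, and Lemma 1 applies. The last assertion is proved in Appendix C. ∎

## IV. Stability Region

Let packets arrive i.i.d. over time at mean rates $\lambda_k$. As in [1], decoding must be error-free, and the system is stable if the vector of queue lengths converges in distribution.

**Corollary 1.** *For three exchangeable users over a finite field, the queues can be stabilized whenever $\lambda_k<6B/19$ for every $k$.*

*Proof.* Run the linear code of Theorem 2 in frames of length $n$. Pad messages with dummy packets, and reserve $O(\log n)$ symbols for the number of genuine ones. Whether a user can solve for its message depends only on the states. The transmitter therefore detects each failure and keeps the affected packets queued.

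For large $n$, each queue at frame boundaries follows a Lindley recursion with i.i.d. increments of negative mean. The queues converge jointly in distribution by Loynes' construction [15]. A uniformly random offset of the frame grid removes periodicity. ∎

## V. Optimality of Linear Codes

The capacity-achieving schemes of [3]–[5] treat a packet as one field element. With three users and two layers, this can lose rate.

**Theorem 3.** *Let the state be $(2,2,2)$ with probability $1/7$, and each of $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ with probability $2/7$.*

1. *If $|\mathcal X|$ is the square of a prime power, then $C_\Sigma=60/71$. Moreover, $C_\Sigma\to60/71$ as $|\mathcal X|\to\infty$.*
2. *There is $\delta>0$ such that, for every finite field $\mathcal X=\mathbb F$, $\mathbb F$-linear codes achieve a sum rate of at most $60/71-\delta$.*

In particular, linear codes are strictly suboptimal over every sufficiently large prime field.

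*Proof.* On layer 1, $(p_1,p_2,p_3)=(3/7,5/7,1)$. On layer 2 all three probabilities equal $1/7$. The weights $(1/3,1/5,1/7)$ in (1) bound the symmetric rate by $20/71$.

For achievability, split each packet in two and use Type 1 on layer 2. On layer 1, use Types 1, 3, 4 and 5 with probabilities $9/71$, $14/71$, $20/71$ and $28/71$. Every column of Table I then totals $20/71$. For a general alphabet, restrict the input to a largest subset whose size is a power of 4. This loses fewer than two bits per packet, which proves part 1. Part 2 is proved in Appendix C. ∎

## VI. The Fading Gaussian Channel

Let $Y_k=H_kX+V_k$ be real, with average input power at most 1. The noises are standard Gaussian, independent across users and time, and independent of the fading. The vector $(H_1,\dots,H_{\mathsf K})$ is i.i.d. over time, with any joint law such that $\mathbb E\log(1+|H_k|)<\infty$. All receivers know all fading gains. The transmitter knows the past gains and outputs. Call the capacity region $\mathcal C_{\rm G}$.

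The associated binary LPE-BC has $N_k=[\lfloor\log|H_k|\rfloor]^+$. It has countably many layers if the fading is unbounded.

**Theorem 4.** *For every $\mathsf K$ and every such fading law,*

$$R\in\mathcal C\ \Rightarrow\ ([R_k-1.7]^+)_k\in\mathcal C_{\rm G},\qquad R\in\mathcal C_{\rm G}\ \Rightarrow\ ([R_k-4.1]^+)_k\in\mathcal C.$$

*Proof.* We use two standard facts.

First, repeating a length-$n$ feedback strategy creates a memoryless channel with independent inputs $W_k$. Independent random outer codes then achieve the rates $\frac1nI(W_k;\text{observations of user }k)$.

Second, if an integer $J$ can be estimated from $\Omega$ with mean squared error $v$, then

$$H(J|\Omega)\le\chi(v):=\tfrac12\log\big(2\pi e(v+\tfrac1{12})\big).$$

*From the LPE-BC to the Gaussian channel.* Map the layers $b_q$ to $X=\sum_q(2b_q-1)2^{-q}\in[-1,1]$. If $N=N_k\ge1$, the first $N$ layers form the integer $\sum_{q\le N}b_q2^{N-q}$. The estimate $2^{N-1}(Y_k/H_k+1)-\frac12$ has mean squared error at most $1/2$. Replacing the LPE outputs by the Gaussian outputs therefore loses at most $\chi(1/2)<1.7$ bits of mutual information per slot.

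*From the Gaussian channel to the LPE-BC.* Run a Gaussian code and transmit the binary digits of $X-\lfloor X\rfloor$. Generate the gains from the LPE state using shared randomness.

To generate the feedback, share independent variables $\Gamma$ and $D$ for each user and slot. Here $D$ is uniform on $[0,1]$, and $\Gamma$ is twice the norm of a standard Gaussian vector in $\mathbb R^3$. After the slot, the transmitter computes

$$J_k=\operatorname{round}(H_kX/\Gamma-D),\qquad Y_k=\Gamma(J_k+D).$$

The rounding error is uniform on $[-\frac12,\frac12]$ and independent of the messages, the past, the gains and $\Gamma$. Its product with $\Gamma$ is standard Gaussian, because a coordinate of a uniform point on the unit sphere is uniform on $[-1,1]$. The simulation thus has exactly the Gaussian law.

From $\lfloor X\rfloor$ and its layers, user $k$ could estimate $H_kX$ within 1. Since $\mathbb E\Gamma^{-2}=1/4$, it could then estimate $J_k$ with mean squared error at most $1/4+1/12=1/3$. The power constraint bounds the time average of $\mathbb E(\lfloor X\rfloor+\frac12)^2$ by $9/4$.

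Given $(\lfloor X\rfloor,J_k)$, the user would know $Y_k$. Withholding these integers loses at most $\chi(9/4)+\chi(1/3)<4.1$ bits of mutual information per slot. ∎

For three users with exchangeable fading, Theorems 2 and 4 place the Gaussian sum capacity between $\frac{18}{19}B-5.1$ and $B+12.3$ bits. Unbounded fading is covered by truncation, since the layers beyond $\mathsf Q$ give user $k$ at most $\mathbb E[N_k-\mathsf Q]^+\to0$ bits per slot.

## VII. Conclusions

The degraded outer bound is not the feedback sum capacity of the LPE-BC, even for three i.i.d. users and two binary layers. For three exchangeable users over a finite field it is accurate within the factor $18/19$. For any number of users, results on the LPE-BC transfer to the Gaussian model of Section VI with a constant gap.

Theorem 1 does not quantify the loss, and its proof uses the binary alphabet. It remains open whether nonlinear codes can exceed $\frac{18}{19}B$ on the channel in Theorem 2, and whether the loss in Theorem 1 persists for long packets.

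## Appendix A: Proof of Theorem 1

### A. Aim

The choice $\theta_{1,1}=1$, $\theta_{2,2}=s/p_2$, $\theta_{2,3}=s/p_3$ shows that $B\ge3s$. The region $\mathcal C$ is closed, convex and symmetric, so it suffices to exclude $(s,s,s)$.

Suppose that codes with vanishing error have $H(W_k)=ns+o(n)$. Write $S=S^n$. We first determine the entropies of such a code, then couple four runs of it. Finally we bound one mutual information from above and from below, and obtain a contradiction. Throughout, $n\to\infty$ with $p$ fixed, and the constants in $O(\cdot)$ are absolute.

### B. Entropies of a code that meets the bound

For nonempty $A\subseteq[3]$, define

$$\alpha_1(A)=\sum_tH(X_{1,t}\mid W_A,Y_A^{t-1},S^{t-1}),$$

$$\alpha_2(A)=\sum_tH(X_{2,t}\mid X_{1,t},W_A,Y_A^{t-1},S^{t-1}).$$

Set $\alpha_q(\emptyset)=n$. These quantities decrease as $A$ grows, and vanish at $A=[3]$.

Put $s_m=1-(1-s)^m$. The current and future states are independent of the messages and the past. Hence, for $|A|=m$ and $k\in A$,

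$$H(Y_A^n|W_A,S)=s_m\alpha_1(A)+p_m\alpha_2(A),\tag{8}$$

$$H(Y_A^n|W_{A\setminus k},S)\le s_m\alpha_1(A\setminus k)+p_m\alpha_2(A\setminus k).$$

Let $a_m=\alpha_1([m-1])-\alpha_1([m])$, and define $b_m$ in the same way from $\alpha_2$. Both sequences are nonnegative and sum to $n$. Fano's inequality gives

$$ns-o(n)\le s_ma_m+p_mb_m,\qquad m\in[3].\tag{9}$$

For $m=2,3$, the function $(1-(1-x)^m)/x$ is strictly decreasing on $(0,1)$. Since $s>p$, we can choose $w$ with

$$\max(s_2/p_2,\ s_3/p_3)<ws<s/p.$$

Add the inequalities (9) with weights $w$, $1/p_2$ and $1/p_3$:

$$n(ws+1)-o(n)\le\Big(ws\,a_1+\frac{s_2}{p_2}a_2+\frac{s_3}{p_3}a_3\Big)+\big(wp\,b_1+b_2+b_3\big).$$

This forces $a_2,a_3,b_1=o(n)$. Since $s/p_2+s/p_3=1$, (9) then forces $b_2=ns/p_2+o(n)$. The same holds for every ordering of the users, so

$$\alpha_1(\{k\})=o(n),\qquad\alpha_2(\{k\})=n-o(n),\qquad\alpha_2(\{j,k\})=n-\frac{ns}{p_2}+o(n).\tag{10}$$

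Let $C=(X_{1,t})_{t\le n}$ be the entire top layer. Let $M_k$ be the sequence of second-layer bits received by user $k$, and put

$$Z_k=(W_k,C,M_k).$$

Given $S$, the variable $Z_k$ determines $(W_k,Y_k^n)$. Conversely, $H(Z_k|W_k,Y_k^n,S)\le\alpha_1(\{k\})=o(n)$. Thus (8) and (10) give

$$H(Z_k|S)=n(s+p)+o(n),\qquad H(Z_j,Z_k|S)=n(s+p_2)+o(n).\tag{11}$$

In particular,

$$H(C|S)\le I(Z_j;Z_k|S)=n(s+p^2)+o(n).$$

By Fano's inequality, $H(Z_k|S)=H(C|S)+H(M_k|C,S)+o(n)$. Also $H(M_k|C,S)\le np$. Combining these facts,

$$H(C|S)\ge ns-o(n),\tag{12}$$

$$I(Z_j;Z_k|C,S)\le np^2+o(n),\qquad H(M_k|C,S)\ge np-np^2-o(n).\tag{13}$$

### C. Four coupled runs

Given $S$, a message triple determines a run of the code. We construct four triples $W^{(1)},\dots,W^{(4)}$ that use the same state sequence.

First, let $W^{(1)}$ be the original triple, and let $W^{(2)}$ be a conditionally independent copy given $(Z_1,S)$. Put

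$$P=(W^{(1)},W^{(2)}),\qquad\Lambda=(Z_2^{(1)},Z_3^{(2)}).$$

Second, let $P'=(W^{(3)},W^{(4)})$ be a conditionally independent copy of $P$ given $(\Lambda,S)$.

Each pair $(W^{(a)},S)$ has the original law, and

$$Z_1^{(1)}=Z_1^{(2)},\qquad Z_1^{(3)}=Z_1^{(4)},\qquad Z_2^{(3)}=Z_2^{(1)},\qquad Z_3^{(4)}=Z_3^{(2)}.\tag{14}$$

In particular, all four runs have the same $C$.

By (11),

$$H(P|S)=2H(W^{(1)})-H(Z_1|S)=n(5s-p)+o(n).$$

The pair $P$ contains only five distinct messages, so $H(P)\le5ns+o(n)$. Therefore

$$I(S;P)\le np+o(n).\tag{15}$$

Both components of $\Lambda$ contain $C$, so (11) and (12) give $H(\Lambda|S)\le n(s+2p)+o(n)$. It follows that

$$H(P'|P,S)=H(P|\Lambda,S)=H(P|S)-H(\Lambda|S)\ge n(4s-3p)-o(n).$$

By (14), $P'$ contains only three messages that are not already in $P$. Thus $H(P'|P)\le3ns+o(n)$, and

$$I(S;P'|P)\le n(3p-s)+o(n)=\tfrac95np+O(np^2)+o(n).\tag{16}$$

We next show that three sequences in the new runs are nearly uniform given $(P,S)$:

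$$H(M_1^{(3)}|P,S),\ \ H(M_2^{(4)}|P,S),\ \ H(M_3^{(3)}|P,S)\ \ge\ np-3np^2-o(n).\tag{17}$$

By construction, these equal the entropies of $M_1^{(1)}$, $M_2^{(2)}$ and $M_3^{(1)}$ given $(\Lambda,S)$.

The two components of $\Lambda$ are independent given $(Z_1,S)$. Hence

$$I(Z_1;\Lambda|C,S)\le I(Z_1;Z_2|C,S)+I(Z_1;Z_3|C,S).$$

For the second sequence, the chain rule and data processing give

$$\begin{aligned}I(M_2^{(2)};\Lambda|C,S)&\le I(Z_2;Z_3|C,S)+I(W^{(2)};Z_2^{(1)}|C,S)\\&\le I(Z_2;Z_3|C,S)+I(Z_1;Z_2|C,S).\end{aligned}$$

The third sequence is handled symmetrically. Now (17) follows from (13).

### D. What the runs reveal about the states

Let $\mathcal J$ be the set of slots whose state is a permutation of $(2,0,0)$. Then

$$\mathbb E|\mathcal J|=3np(1-s)^2=3np-O(np^2).$$

For $t\in\mathcal J$, let $\tau_t$ be the receiving user. Put $\tau_t=0$ otherwise. Let $\tilde S$ consist of $\mathcal J$ and all states outside $\mathcal J$. Given $\tilde S$, the variables $\tau_t$, $t\in\mathcal J$, are independent and uniform on $[3]$.

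With $F_t=(P,\tilde S,S^{t-1})$, inequality (15) gives

$$\sum_tH(\tau_t|F_t)=H(S|P,\tilde S)\ge np(3\log3-1)-O(np^2)-o(n).\tag{18}$$

Define

$$O_t=\big(X_{2,t}^{(3)}\oplus X_{2,t}^{(1)},\ X_{2,t}^{(4)}\oplus X_{2,t}^{(2)}\big).$$

By causality, $O_t$ is a function of $(P,P',S^{t-1})$. For $t\in\mathcal J$, the equalities (14) restrict its values:

| $\tau_t$ | Possible values of $O_t$ | Given $(P,S)$, equivalent to a bit of |
|---|---|---|
| 1 | $00,\ 11$ | $M_1^{(3)}$ |
| 2 | $00,\ 01$ | $M_2^{(4)}$ |
| 3 | $00,\ 10$ | $M_3^{(3)}$ |

So $O_t$ identifies $\tau_t$ unless $O_t=00$.

Put $\beta_t=\Pr[O_t=00\mid F_t,\tau_t]-\frac12$ for $t\in\mathcal J$, and $\beta_t=0$ otherwise. A bit with bias $\beta$ has entropy at most $1-\beta^2$. Each sequence in (17) has expected length $np$, and $(F_t,\tau_t)$ is a function of $(P,S)$. Subadditivity of entropy therefore gives

$$\sum_t\mathbb E\beta_t^2\le9np^2+o(n).\tag{19}$$

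Let $\ell_t=-\log\Pr[\tau_t|F_t]$, evaluated at the realized $\tau_t$. It vanishes outside $\mathcal J$. Since $3\max_{0<x\le1}x\log^2x<4$,

$$\sum_t\mathbb E\ell_t^2\le4\,\mathbb E|\mathcal J|\le12np.\tag{20}$$

On the event $O_t=00$, bound the conditional entropy of $\tau_t$ by its cross-entropy with respect to $\Pr[\,\cdot\,|F_t]$. This gives

$$H(\tau_t|F_t,P')\le H(\tau_t|F_t,O_t)\le\mathbb E\big[1_{\{O_t=00\}}\ell_t\big]=\tfrac12H(\tau_t|F_t)+\mathbb E[\beta_t\ell_t].$$

By (19), (20) and the Cauchy–Schwarz inequality, the last terms sum to at most $O(np^{3/2})+o(n)$. Since $\tilde S$ is a function of $S$, (18) yields

$$\begin{aligned}I(S;P'|P)&\ge I(S;P'|P,\tilde S)=\sum_tI(\tau_t;P'|F_t)\\&\ge\frac{3\log3-1}{2}\,np-O(np^{3/2})-o(n).\end{aligned}\tag{21}$$

Finally, $(3\log3-1)/2>1.87>9/5$. For all sufficiently small $p$, (21) contradicts (16) as $n\to\infty$. ∎

## Appendix B: Proof of Lemma 1

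### A. Aim

We measure the remaining demand of each user in six ways. The quantity $r_k^L$ bounds the progress of the measure indexed by $L$. A random code attains this bound whenever that measure is a bottleneck.

We first reduce to finitely many types. Decompose a triple as $\bigoplus_A(I_A\otimes\mathbb F^{a_A})\oplus(M\otimes\mathbb F^b)$. The components of $x_1,\dots,x_{\mathsf Q}$ involve at most $\mathsf Q$ dimensions of each $\mathbb F^{a_A}$ and $2\mathsf Q$ dimensions of $\mathbb F^b$. The vectors therefore lie in a direct summand of dimension at most $11\mathsf Q$. The operators $L$ commute with direct sums, so the complementary summand contributes nothing to (3). Hence the region in Lemma 1 is a closed polytope.

### B. Converse

Identify symbols with linear forms in the messages. Let $\mathcal W_k$ be the span of the $m_k$ message symbols of user $k$, and let $\mathcal Y_k$ be the span of the forms it has received. In this appendix, put $Z_k=\mathcal W_k+\mathcal Y_k$ and

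$$d_L=\dim Z_k-\dim(\mathcal Y_k+L(Z)).$$

Initially $d_L=m_k$. If user $k$ can solve for its message, then $d_L=0$. Otherwise its conditional error probability is at least $1/2$.

In each slot, $Z$ and the transmitted forms constitute a type that is independent of the current state. Put $\Pi(Z)=Z_k\cap(G_k+L(Z'))$. By the modular law,

$$Z_k'/(\mathcal Y_k+G_k+L(Z'))\cong Z_k/(\mathcal Y_k+\Pi(Z)).$$

Since $\Pi(Z)\supseteq L(Z)$, the slot decreases $d_L$ by

$$\dim\frac{\mathcal Y_k+\Pi(Z)}{\mathcal Y_k+L(Z)}\ \in\ [0,r_k^L].\tag{22}$$

Sum over slots and take expectations. The time-averaged distribution of types satisfies all eighteen inequalities up to a vanishing error, which proves the converse. The same argument applies if a slot is divided into successive reception steps.

### C. Achievability

Fix a distribution on types of dimension at most $D=11\mathsf Q$. Let $m_k=\lfloor nR_k\rfloor$, where $R_k<\rho_k:=\min_L\bar\rho_k^L$ for each user with positive rate.

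In each slot, draw a type $(U;x)$. Then draw a uniformly random linear map $\varphi$ satisfying $\varphi(U_l)\subseteq Z_l$ for all $l$. Send $\varphi(x_q)$ on layer $q$.

Fix a user $k$ with positive rate. Adjoin to $\mathcal L_k$ the operator $L^*=U_k$, for which $d_{L^*}=0$. The seven operators are closed under sums. Give them the heights

$$h(L^0)=0,\quad h(L^c)=1,\quad h(L^i)=h(L^j)=2,\quad h(L^b)=3,\quad h(L^\top)=4,\quad h(L^*)=5.$$

For a constant $\Delta$, call $L\in\mathcal L_k$ *active* if $d_{\hat L}\le d_L-\Delta/2$ for every strictly larger operator $\hat L$.

**Claim.** If $L$ is active, then $d_L$ decreases by at least $r_k^L(U;x)$, except with probability at most $|\mathbb F|^{D-\Delta/2}$.

To prove this, take $u\in U_k\setminus L(U)$. It has a nonzero component in some summand $I$, among the eight basic triples, with $L(I)=0$. The restrictions of $\varphi$ to different summands are independent. The image of this component is uniform on $L_I(Z)$, where

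$$L_{I_A}(Z)=\bigcap_{l\in A}Z_l,\qquad L_M(Z)=L^\top(Z).$$

Since $L_I(I)\ne0$, the operator $L+L_I$ is strictly larger than $L$. Therefore $L_I(Z)$ has dimension at least $\Delta/2$ modulo $\mathcal Y_k+L(Z)$, and

$$\Pr[\varphi(u)\in\mathcal Y_k+L(Z)]\le|\mathbb F|^{-\Delta/2}.$$

By a union bound, the induced map $U_k/L(U)\to Z_k/(\mathcal Y_k+L(Z))$ is injective with the claimed probability. For every state, $\varphi(\Pi(U))\subseteq\Pi(Z)$. The claim now follows from (22).

Consider the potential

$$\Phi=\sum_Le^{\lambda(d_L+\Delta h(L))},$$

summed over all seven operators. No term increases during a slot. The term of an inactive $L\in\mathcal L_k$ is at most $e^{-\lambda\Delta/2}\Phi$. For the active terms, use the claim and $e^{-x}\le1-x+x^2/2$. This gives

$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Big(1-\lambda\rho_k+\tfrac12\lambda^2D^2+|\mathbb F|^{D-\Delta/2}+6e^{-\lambda\Delta/2}\Big)\Phi_t+e^{5\lambda\Delta}.$$

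Choose $\lambda$ small, and then $\Delta$ large, so that the factor in parentheses is at most $e^{-\lambda R_k}$. Since $\Phi_0\le7e^{\lambda(nR_k+5\Delta)}$, the expectation $\mathbb E\Phi_n$ is bounded independently of $n$.

Thus the number $d_{L^0}$ of forms still missing is at most $n^{1/4}$ with probability tending to one. Append $\lceil\sqrt n\rceil$ slots for each user, and repeat each missing form on layer 1 until it is received. This succeeds with probability tending to one, because $\rho_k>0$ implies $\Pr[N_k\ge1]>0$. Fixing the random choices gives a deterministic linear code. ∎

## Appendix C: Linear Converses in Theorems 2 and 3

### A. Aim

Both channels decompose into steps in which a subspace $G$ of dimension $d$ reaches one user or all three. We compute the progress in each kind of step and apply Appendix B. With $f$ as in (6), put $J_k=U_k+(U_i\cap U_j)$ and

$$a=\sum_kf(U_k),\quad b=\sum_{i<j}f(U_i+U_j),\quad e=\sum_{i<j}f(U_i\cap U_j),\quad\psi=\sum_kf(J_k).$$

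Note that $a\le b\le3d$.

Suppose only user $k$ receives $G$. By (6), $\dim L^c$ grows by $f(J_k)-f(U_k)$. Moreover,

$$G\cap J_i\subseteq L_k^b(U')\qquad(i\ne k).\tag{23}$$

Indeed, let $x=u+w\in G$ with $u\in U_i$ and $w\in U_j\cap U_k$. Then $u\in U_i\cap U_k'$, so $x\in L_k^b(U')$. Consequently,

$$g_k\ge f(J_i)+f(U_i\cap U_j)-f(U_i)-f(U_j).$$

Summing cyclically over the receiving user gives $\sum_kg_k\ge\psi+e-2a$.

Equations (4), (5) and (7) now give the following totals over all users. In the first row we also sum over the three possible receivers. In the second, $\gamma$ is the increase of $\dim L^c$.

| Reception | $r^0$ | $r^c$ | $r^i+r^j$ | $r^b$ | $r^\top$ |
|---|---|---|---|---|---|
| One user | $a$ | $3\psi-2a-e$ | $4(b-a)$ | $\le4(b-\psi)$ | $9d-3b$ |
| All users | $a$ | $3(\gamma-d)+a$ | $2(b-a)$ | $2(b-a)-r^c$ | $3d-b$ |

### B. Tightness in Theorem 2

Consider the combination $8r^0+4r^c+3r^b+4r^\top$. In the first row it is at most $36d-4e\le36d$. Its mean for a uniformly random receiver is therefore at most $12d$. In the second row, $r^b\ge0$ shows that it is at most

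$$8a+8(b-a)+4(3d-b)\le24d.$$

A slot delivers two packets to everyone, and then five packets to a random user. For any field and any splitting,

$$19(R_1+R_2+R_3)\le24\cdot2+12\cdot5=108.$$

In (2), assign the first two layers to $m=1$, the next three to $m=2$, and the last two to $m=3$. This gives $B\ge6$. Hence the linear sum rate is at most $\frac{18}{19}B$. ∎

### C. Proof of Theorem 3, part 2

Treat the two layers as successive steps, and use primes for the second. Here $d,d'\le1$, so all quantities above are bounded integers. Only finitely many tuples of values occur, even over all fields together. It therefore suffices to show that no mixture of these tuples supports the sum rate $60/71$. Compactness then gives a uniform $\delta$.

Suppose that such a mixture exists. Sum the constraints over users, average the two pair constraints, and multiply by 7. Each of

$$\mathbb E[3a+a'],\qquad\mathbb E[5(b-a)+b'-a'],\qquad\mathbb E[7(3d-b)+3d'-b']$$

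must be at least $420/71$.

With weights $1/3$, $1/5$ and $1/7$, these lower bounds sum to 4. The first layer contributes at most 3. The second contributes at most 1, with equality only if $a'=3$. Thus all three constraints are tight, $d=1$ and $a'=3$ almost surely, and

$$\mathbb Ea=69/71.$$

Since $a'=3$, the second layer contributes only to $r^0$. The pair constraint is tight, so (5) and the constraints for $L^b$ and $L^c$ force every $g_k$ to vanish almost surely.

We claim that every first-layer vector $x$ whose $g_k$ all vanish satisfies

$$2(3\psi-2a-e)+3(\gamma-1)+a\le5a.\tag{24}$$

*Case $a\ge2$.* At most one subspace can grow, so $\gamma\le1$. Also $\psi\le3$, and $(a,e)$ is $(2,1)$ or $(3,3)$. Both pairs satisfy (24).

*Case $a\le1$.* We may assume $x\notin U_2\cup U_3$. For $T=\{1\}$, the condition $g_1=0$ says that $x\notin L_1^b(U')$. By (23), $x\notin J_2\cup J_3$. If $a=0$, the same argument for another user gives $x\notin J_1$. Hence $\psi=a$.

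Now reveal $x$ to users 1, 2 and 3 in turn, and apply (6) to $\dim L^c$:

- The first step adds $f(J_1)-f(U_1)=0$.
- The second adds 1 only if $x\in U_2+(U_1'\cap U_3)$. This would put $x$ in $L_1^b(U')$, so it adds 0.
- The third adds at most 1.

Thus $\gamma\le1$, and the left side of (24) is at most $3a$. This proves the claim.

The constraint for $L^c$ requires the mean of the left side of (24) to be at least $420/71$. But it is at most $5\,\mathbb Ea=345/71$, a contradiction. ∎
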